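# Finite Convergence by Channel Noise: A Sharp Step-Size Threshold for Distributed Fixed-Point Algorithms on Strictly Feasible, Hölder-Regular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that alternate a local quasi-Fejér step with noisy averaging over a time-varying directed network. The existing convergence theorem for this general scheme gives neither a rate nor the position of the limit relative to the solution set. Let $\beta_i$ be the averaging step sizes and $s_n^2=\sum_{i\ge n}\beta_i^2$. We assume a compact constraint set, jointly connected deterministic mean weights, nondegenerate martingale noise with more than two moments, and Fejér errors whose tail sums are $O(s_n)$. We prove that, almost surely, either the distance to the set of consensual solutions divided by $s_n$ tends to infinity, or all agents converge to one point in the *relative interior* of the solution set. Suppose also that this set has an interior point and that the local steps obey an error bound with Hölder exponent $1/\gamma$. For $\beta_i=(i+1)^{-\alpha}$ with $1/2<\alpha<1$ and $(\gamma-1)(2\alpha-1)\le2$, every agent then almost surely holds an exact solution at all but finitely many iterations. The mean distance to the limit has exact order $n^{1/2-\alpha}$. For every other $\alpha\in(1/2,1]$, finite convergence can fail.

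## I. Introduction

We consider a network of agents that look for a point satisfying all of their private constraints. Each agent improves its estimate locally and then averages it with those of its neighbors over a noisy channel. Diminishing averaging weights suppress the noise [2]–[4].

Agrawal, Cavalcante and Stańczak [1] formulate this scheme for general quasi-Fejér local steps and unbalanced networks. Their Theorem 1 asserts almost sure convergence to a common point when the solution set has an interior point. They note that it does not place this point in the solution set, and they leave convergence rates open. For the superiorized adaptive projected subgradient method (sAPSM), they locate the limit, but only asymptotic convergence is claimed.

Other work addresses parts of these questions. Noiseless distributed fixed-point iterations are analyzed through averaging inequalities in [5]. Rates under regularity conditions are known for deterministic [6], randomized [7] and stochastic quasi-Fejér [8] iterations. Centralized feasibility methods can be made finitely convergent by overrelaxing the steps or tightening the constraints [9]–[11]. We show that the scheme of [1] needs no such modification, because the channel noise can have the same effect.

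This paper makes three contributions. First, Theorem 1 strengthens the main theorem of [1]. It proves the convergence statements under weaker connectivity. For nondegenerate noise and small Fejér errors, it adds a dichotomy on the position of the limit and a lower bound on the error. Neither addition needs an interior point or an error bound. Second, given an interior point and a Hölder error bound, Theorem 2 proves a rate and, for suitable step sizes, finite convergence. Sections II-D and III verify the hypotheses for two classes of sAPSM problems and for over-the-air computation (OTA-C) with Gaussian receiver noise. Third, Theorem 3 shows that the range of step-size exponents is sharp. To our knowledge, the dichotomy and this threshold are new.

The proofs use several known ideas. Weighting by an absolute probability sequence follows [1], [16]. Excluding limit points through a uniform escape probability goes back to Pemantle [12], and one-dimensional transitions at degenerate equilibria appear in [13], [14]. Lemma 3 is a discrete counterpart of the support theorem [15], proved with a barrier of the kind used for parabolic equations. Our observation is that averaging and arbitrary Fejér steps can only increase this barrier, so no drift or continuity of the local operators is needed. The use of an interior ball to bound path lengths and distances to intersections is classical; see [17], [18].

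*Notation:* The agents form the set $\mathcal A=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. For $x=(x_1,\dots,x_N)\in\mathbb R^{MN}$, put $|x|=\max_k\|x_k\|$. Matrices of size $N\times N$ act blockwise, and $q\in\mathbb R^M$ is identified with $(q,\dots,q)$. We write ri, aff and $B(u,\varrho)$ for relative interior, affine hull and closed ball. The positive constants $c,C$ are deterministic, do not depend on time, and may change between lines.

## II. A General Class of Noisy Distributed Algorithms

### A. System model and agent dynamics

Let $\mathcal X\subset\mathbb R^M$ be compact and convex. From a deterministic $\psi_0$, the agents run the scheme of [1]:

$$\lambda_{k,i}=\mathsf P_{\mathcal X}(\mathsf T_{k,i}(\psi_{k,i})),\qquad \psi_{i+1}=(1-\beta_i)\lambda_i+\beta_i(A_i\lambda_i+e_i).\tag{1}$$

Here $\mathsf P_{\mathcal X}$ is the projection onto $\mathcal X$, the local operators $\mathsf T_{k,i}$ may be random, and $A_i$ holds the mean link weights. The vector $e_i$ collects the additive noise and the effect of the random fluctuation of the weights. We fix a filtration such that $\psi_i,\lambda_i$ are $\mathcal F_i$-measurable, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. Put

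$$D_i=(1-\beta_i)I+\beta_iA_i,\qquad d_i=\lambda_i-\psi_i,\qquad s_n=\Big(\sum_{i\ge n}\beta_i^2\Big)^{1/2}.$$

**Assumption 1 (Step sizes and network).**

(i) The sequence $\beta_i\in(0,1]$ is nonincreasing, $\sum\beta_i=\infty$, $\sum\beta_i^2<\infty$, and $\inf_i\beta_{2i}/\beta_i>0$.

(ii) The $A_i$ are deterministic and row-stochastic. There are $\tau,\epsilon>0$ such that
$$\sum_{i\in J}\beta_i\sum_{k\in S,\ l\notin S}[A_i]_{kl}\ge\epsilon$$
for every nonempty $S\subsetneq\mathcal A$ and every time interval $J$ with $\sum_{i\in J}\beta_i\ge\tau$.

(iii) $\mathbb E_ie_i=0$ and $\mathbb E_i\|e_i\|^2\le\sigma^2$ for a constant $\sigma$.

**Assumption 2 (Nondegenerate noise).** There are $\sigma_0>0$ and $\nu\in(0,1]$ with $\mathbb E_i[e_ie_i^T]\succeq\sigma_0^2I$ and $\mathbb E_i\|e_i\|^{2+\nu}\le C$ for all $i$.

*Remark 1.* In [1], $\beta_i=(i+1)^{-\alpha}$ with $1/2<\alpha\le1$, so that $s_n\asymp n^{1/2-\alpha}$, and every mean graph is strongly connected. Assumption 1 includes this case and allows disconnected stretches of order $1/\beta_i$ iterations. Compactness of $\mathcal X$ and the uniform martingale bounds are used in the proof in [1], and we state them explicitly.

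### B. Quasi-Fejér local steps and the position of the limit

Agent $k$ has a target set $\mathcal Q_k\subset\mathcal X$. Throughout, the solution set $\mathcal Q^\star=\bigcap_k\mathcal Q_k$ is nonempty.

**Definition 1.** The local steps are *quasi-Fejér* if, for all $k$ and $q\in\mathcal Q_k$,
$$\sum_i\big[\|\lambda_{k,i}-q\|^2-\|\psi_{k,i}-q\|^2\big]_+<\infty\quad\text{a.s.}$$
They are *Fejér at the noise scale* if the $\mathcal Q_k$ are closed and convex and, almost surely,
$$\|\lambda_{k,i}-q\|\le\|\psi_{k,i}-q\|+\zeta_i\qquad\text{for all }k,\ i,\ q\in\mathcal Q_k,\tag{2}$$
where the $\zeta_i\ge0$ are deterministic and $Z_n:=\sum_{i\ge n}\zeta_i=O(s_n)$.

The first property is the inequality of [1, Def. 1] imposed along the run of (1), which is how it is used there. The second implies the first, since each summand is then at most $2\zeta_i\operatorname{diam}\mathcal X$. For closed convex $\mathcal Q^\star$, the distance to the consensual solutions is
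$$\rho_n=\min_{p\in\mathcal Q^\star}|\psi_n-p|.$$

**Theorem 1.** *Let Assumption 1 hold and let the local steps be quasi-Fejér.*

*(i) (Distances): For each $q\in\mathcal Q^\star$, the sequences $\|\psi_{k,i}-q\|$ converge a.s. to a limit that does not depend on $k$.*

*(ii) (Convergence): The projections of the $\psi_{k,i}$ onto $\operatorname{aff}\mathcal Q^\star$ converge a.s. to a common point $\psi^\star$. If $\mathcal Q^\star$ has an interior point, then a.s. $\sum_i|d_i|<\infty$ and $\psi_{k,i}\to\psi^\star\in\mathcal X$ for all $k$.*

*Suppose in addition that Assumption 2 holds and that the local steps are Fejér at the noise scale.*

*(iii) (Dichotomy): Almost surely, at least one of the following holds:*

- *$\rho_n/s_n\to\infty$;*
- *$\psi_{k,i}\to\psi^\star$ for all $k$, and $\psi^\star\in\operatorname{ri}\mathcal Q^\star$.*

*(iv) (Lower bound): If $\mathcal Q^\star$ is not a singleton and $\psi^\star\in\mathcal Q^\star$ a.s., then $\liminf_n\mathbb P(|\psi_n-\psi^\star|\ge s_n)>0$.*

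*Proof:* See Appendix A.

*Remark 2.* Parts (i) and (ii) contain parts (i) and (iii) of [1, Thm. 1]. Part (ii) of that theorem claims consensus without an interior point, and it is false. Its proof infers $b_i\to0$ from $\sum\beta_ib_i<\infty$.

For a counterexample, take $N=2$, $\mathcal X=[-1,1]$, $\mathcal Q_k=\{0\}$, $A_i=\frac12\mathbf 1\mathbf 1^T$, $e_i=0$ and $\psi_0=(1,1)$. Choose an infinite set $J$ without consecutive integers such that $\sum_{i\in J}\beta_i\le1/2$. Agent 1 applies $x\mapsto-x$ at times $i$ and $i+1$ for $i\in J$. All other operators are the identity. The step at $i\in J$ leaves the two estimates with opposite signs and lowers each absolute value by at most $\beta_i$. The other steps do not lower the smaller absolute value. Hence $\psi_{2,i+1}-\psi_{1,i+1}\ge1$ for all $i\in J$.

### C. Rates and finite convergence

We say that a run *converges finitely* if $\psi_{k,i}\in\mathcal Q^\star$ for all $k$ and all sufficiently large $i$. Each agent then satisfies all constraints exactly, including those it never sees. Since the identity satisfies (2), we need a condition that forces the local steps to act.

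**Definition 2.** Local steps satisfying (2) are *regular of order $\gamma\ge1$* if there are $\kappa>0$ and an integer $W\ge1$ such that, for all $k$ and $i$,
$$\mathbb E\operatorname{dist}(\psi_{k,i},\mathcal Q_k)\le\kappa\Big(\sum_{j=i}^{i+W-1}\big(\mathbb E\|d_{k,j}\|+\zeta_j\big)\Big)^{1/\gamma}+\kappa s_i.\tag{3}$$

This is a version in mean of the Hölder regularity of [6]. Put $\omega_n=n^{-1/(\gamma-1)}$ if $\gamma>1$, and $\omega_n=0$ if $\gamma=1$.

**Theorem 2.** *Let Assumption 1 hold with $i\beta_i\to\infty$. Let the local steps be Fejér at the noise scale and regular of order $\gamma$, and let $\mathcal Q^\star$ have an interior point.*

*(i) (Rate): $\psi^\star\in\mathcal Q^\star$ a.s., and $\mathbb E|\psi_n-\psi^\star|=O(s_n+\omega_n)$.*

*(ii) (Finite convergence): If Assumption 2 holds and $\liminf_n\omega_n/s_n<\infty$, then a.s. $\psi^\star\in\operatorname{int}\mathcal Q^\star$ and the run converges finitely.*

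*(iii) (Exact order): If Assumption 2 holds and $\omega_n=O(s_n)$, then $\mathbb E|\psi_n-\psi^\star|\asymp s_n$.*

*For $\beta_i=(i+1)^{-\alpha}$ with $1/2<\alpha\le1$, these step-size conditions all hold if*
$$\alpha<1\quad\text{and}\quad(\gamma-1)(2\alpha-1)\le2.\tag{4}$$

*Proof:* See Appendix B.

*Remark 3.* If $\gamma\le3$, every $\alpha\in(1/2,1)$ satisfies (4). If $\gamma$ is unknown, one can take $\beta_i=1/(\sqrt{i+1}\,\ln(i+3))$. Then $s_n\asymp(\ln n)^{-1/2}$, and part (ii) applies for every $\gamma$. The exponent of $\omega_n$ is twice the one obtained in [6], where no interior point is assumed.

*Remark 4.* Part (ii) fails without noise. Let $\mathcal X=[-1,1]$, $\mathcal Q_k=[-1,0]$ and $e_i=0$. If all agents start at $1$ and apply $x\mapsto x-[x]_+/2$, then $\psi_{k,i}=2^{-i}\notin\mathcal Q^\star$ for all $i$.

### D. Application to sAPSM

For convex costs $\Theta_{k,i}\ge0$ with subgradients $\Theta'_{k,i}$, the sAPSM operators of [1] are
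$$\mathsf T_{k,i}(x)=x-\Phi_{k,i}(x)+\zeta_iz_{k,i},\qquad \Phi_{k,i}(x)=\mu_{k,i}\frac{\Theta_{k,i}(x)}{\|\Theta'_{k,i}(x)\|^2}\Theta'_{k,i}(x),$$
with $\Phi_{k,i}(x)=0$ when the subgradient vanishes.

**Proposition 1.** *Let Assumption 1 hold, with $\|z_{k,i}\|\le1$, $Z_n=O(s_n)$ and $0<\underline\mu\le\mu_{k,i}\le2$. In both cases below, the local steps are Fejér at the noise scale and regular of the stated order.*

*(a) (Convex inequalities, order $1$): $\mathcal Q_k=\{x\in\mathcal X: f_{k,l}(x)\le0\ \text{for all } l\}$ for finitely many convex $f_{k,l}:\mathbb R^M\to\mathbb R$, all negative at some $u\in\operatorname{int}\mathcal X$. Each $\Theta_{k,i}$ is one of the $[f_{k,l}]_+$, and agent $k$ uses every $l$ in any $W$ consecutive iterations.*

*(b) (Streaming data, order $\gamma$): The $\mathcal Q_k$ are closed and convex, and $\operatorname{int}\mathcal Q^\star\neq\emptyset$. The cost is $\Theta_{k,i}=\operatorname{dist}(\cdot,\mathcal Q_{k,i})$, where $\mathcal Q_{k,i}\supset\mathcal Q_k$ is a random closed convex set independent of $\psi_{k,i}$, and*
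$$\mathbb E\operatorname{dist}(x,\mathcal Q_{k,i})\ge c\operatorname{dist}(x,\mathcal Q_k)^\gamma\qquad(x\in\mathcal X).$$

*Proof:* See Appendix C.

## III. OTA-C as a Source of Nondegenerate Noise

In the protocol of [1, Sec. III], agent $r$ receives $B$ data symbols for each coordinate $m$:
$$y_r^{(m)}(b)=\sum_k\xi_{kr}^{(m)}(b)\,x_k^{(m)}(b)+w_r^{(m)}(b),\qquad b=1,\dots,B.$$
Here $\xi$ is the fading, $w$ is the receiver noise, and the transmitted symbols $x$ are uniformly bounded. The agent also receives pilot symbols of the same form. It decodes from the received energies, so that
$$e_{r,i}^{(m)}=\frac{g_{r,i}}B\sum_{b=1}^B|y_r^{(m)}(b)|^2+\chi_r^{(m)}.\tag{5}$$
The number $g_{r,i}$ is a gain. The term $\chi_r^{(m)}$ is affine in the received pilot energies, with $\mathcal F_i$-measurable coefficients that are bounded when the gains are.

**Proposition 2.** *Let the gains be deterministic, bounded, and at least $g>0$. Let the fading be independent of $\mathcal F_i$, with uniformly bounded sixth moments. Let the receiver noise samples be i.i.d. $\mathcal{CN}(0,N_0)$ with $N_0>0$, jointly independent of $\mathcal F_i$, the fading and the transmitted symbols. Then Assumption 2 holds.*

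*Proof:* See Appendix D.

In this setting thermal noise suffices, and the agents need not inject any noise.

## IV. Sharpness of the Step-Size Threshold

Condition (4) can fail for two reasons. If $(\gamma-1)(2\alpha-1)>2$, informative data may arrive more slowly than the noise decays. Our example for this case is a learning task in which each agent observes random upper bounds on a scalar. If $\alpha=1$, the network may mix more slowly than the noise decays.

**Theorem 3.** *Let $\gamma\ge1$ and $\beta_i=(i+1)^{-\alpha}$ with $1/2<\alpha\le1$, and suppose that (4) fails. Then there is a system with $N=2$, $M=1$ and $\mathcal Q^\star=[-1,0]$ such that:*

*(i) Assumptions 1 and 2 hold, and the local steps are projections that satisfy (2) with $\zeta_i=0$ and are regular of order $\gamma$.*

*(ii) With positive probability, $\psi_{2,n}\notin\mathcal Q^\star$ for all $n$.*

*(iii) If $\alpha<1$, then $\mathbb E|\psi_n-\psi^\star|\ge c\,\omega_n$ for large $n$.*

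*Proof:* See Appendix E.

Thus, among the step sizes of [1], condition (4) is necessary and sufficient for almost sure finite convergence over the whole class of systems considered here. Neither term of the rate in Theorem 2(i) can be removed.

## V. Conclusion

Under an interior point and a Hölder error bound, nondegenerate channel noise makes the scheme (1) finitely convergent for a sharp range of step-size exponents, provided the Fejér errors are below the noise scale. In that range the noise also determines the order of the error. We have not bounded the random time after which all estimates are feasible. Its distribution is a natural next question.

## References

[1] N. Agrawal, R. L. G. Cavalcante, S. Stańczak, "Distributed fixed-point algorithms for dynamic convex optimization over decentralized and unbalanced wireless networks," arXiv:2401.18030.

[2] S. Kar, J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915.

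[3] R. L. G. Cavalcante, S. Stańczak, "A distributed subgradient method for dynamic convex optimization problems under noisy information exchange," *IEEE J. Sel. Topics Signal Process.*, 2013.

[4] N. Agrawal, R. L. G. Cavalcante, M. Yukawa, S. Stańczak, "Distributed convex optimization 'over-the-air' in dynamic environments," arXiv:2307.04913.

[5] A. V. Proskurnikov, G. Calafiore, M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," arXiv:1910.14465.

[6] J. M. Borwein, G. Li, M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity," arXiv:1510.06823.

[7] Z. Yang, L. Jiang, T. Liu, M.-C. Yue, "An error bound-based convergence analysis framework for a class of randomized algorithms," arXiv:2603.17438.

[8] N. Pischke, T. Powell, "Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces," arXiv:2605.06129.

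[9] H. H. Bauschke, C. Wang, X. Wang, J. Xu, "On the finite convergence of a projected cutter method," arXiv:1405.2877.

[10] V. I. Kolobov, S. Reich, R. Zalas, "Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems," *Math. Program.*, 2022.

[11] V. Guigues, R. Behling, A. Henarejos, "Relaxed centralized circumcentered-reflection methods for convex feasibility: Convergence and finite termination," arXiv:2610.13713.

[12] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.

[13] R. Pemantle, "When are touchpoints limits for generalized Pólya urns?" *Proc. Amer. Math. Soc.*, 1991.

[14] K. Karatapanis, "One-dimensional system arising in stochastic gradient descent," *Adv. Appl. Probab.*, 2021.

[15] D. W. Stroock, S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symp.*, 1972.

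[16] B. Touri, A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, 2014.

[17] L. G. Gubin, B. T. Polyak, E. V. Raik, "The method of projections for finding the common point of convex sets," *USSR Comput. Math. Math. Phys.*, 1967.

[18] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 2001.

## Appendix

We first collect consequences of Assumption 1. Fix $i_0\ge2$ with $\beta_{i_0}\le1/2$. Up to the end of Appendix B, all times are at least $i_0$. From $s_n^2\ge n\beta_{2n}^2$, $s_{2n}^2\ge\sum_{j\ge n}\beta_{2j}^2$ and Assumption 1(i), we get
$$\beta_n/s_n\le Cn^{-1/2},\qquad s_{2n}\ge cs_n,\qquad\beta_{n-1}\le Cs_n.\tag{6}$$
Put $t_n=\sum_{j<n}\beta_j$ and $G_{m,n}=D_{m-1}\cdots D_n$, with $G_{n,n}=I$.

**Lemma 1.** *There are $\delta>0$ and stochastic vectors $\pi_i$ with $\pi_i^T=\pi_{i+1}^TD_i$ and $\pi_{k,i}\ge\delta$, such that $\tilde G_{m,n}:=G_{m,n}-\mathbf 1\pi_n^T$ satisfies*
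$$|\tilde G_{m,n}x|\le Ce^{-c(t_m-t_n)}|x|\qquad(m\ge n).$$

*Proof.* Starting at $n$, split time into consecutive blocks $J$ with $\tau\le\sum_J\beta_j\le\tau+1$. Expand the product of the $D_j$ over a block, and keep the terms with at most one factor $A_j$. This shows that the product is entrywise at least $e^{-2(\tau+1)}(I+\sum_J\beta_jA_j)$.

Put $a=e^{-2(\tau+1)}\min(1,\epsilon/N^2)$. Each block product has diagonal at least $a$. For every nonempty $S\subsetneq\mathcal A$, it also has an entry at least $a$ in $S\times S^c$. Fix a column of the product of the first $r$ blocks. The set of rows in which this column is at least $a^r$ therefore grows strictly with $r$ until it equals $\mathcal A$.

So any product of $N$ consecutive blocks has all entries at least $\delta=a^N$. Such a matrix contracts the difference between the largest and smallest entries of a vector by the factor $1-\delta$. The column minima of $G_{m,n}$ are nondecreasing in $m$, and the column maxima are nonincreasing. Hence $G_{m,n}\to\mathbf 1\pi_n^T$ at the stated rate, with $\pi_{k,n}\ge\delta$. Finally, $G_{m,n}=G_{m,n+1}D_n$ gives the recursion for $\pi$. ∎

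**Lemma 2.** *Let $x_{i+1}=D_ix_i+f_i$. If $\sum f_i$ and $\sum\pi_{i+1}^Tf_i$ converge, then all blocks of $x_i$ converge to a common limit.*

*Proof.* The sequence $\pi_i^Tx_i$ has increments $\pi_{i+1}^Tf_i$, so it converges. Let $R_i=\sum_{j\ge i}f_j$, which tends to zero, and $y_i=x_i+R_i$. Then $y_{i+1}=D_iy_i+(I-D_i)R_i$, so
$$y_m-\pi_m^Ty_m=\tilde G_{m,n}y_n+\sum_{j=n}^{m-1}\tilde G_{m,j+1}(I-D_j)R_j.$$
We have $|(I-D_j)R_j|\le2\beta_j|R_j|$ and $\sum_{j<m}\beta_je^{-c(t_m-t_{j+1})}\le C$. Thus $\limsup_m|y_m-\pi_m^Ty_m|\le C\sup_{j\ge n}|R_j|$. Let $n\to\infty$. ∎

Since $\pi_i$ is deterministic, Lemma 2 applies a.s. when $f_i$ is the sum of an a.s. absolutely summable sequence and a martingale difference with summable second moments.

Write $\langle x,y\rangle_i=\sum_k\pi_{k,i}x_k^Ty_k$, with norm $\|\cdot\|_i$. By Lemma 1 and convexity,
$$\sqrt\delta\,|x|\le\|x\|_i\le|x|,\qquad\|D_ix\|_{i+1}\le\|x\|_i.$$
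Under (2), the triangle inequality then gives, for every $q\in\mathcal Q^\star$,
$$\|D_i\lambda_i-q\|_{i+1}\le\|\lambda_i-q\|_i\le\|\psi_i-q\|_i+\zeta_i.\tag{7}$$

### A. Proof of Theorem 1

*Part (i).* Fix $q\in\mathcal Q^\star$ and put
$$v_{k,i}=\|\psi_{k,i}-q\|^2,\qquad\chi_{k,i}(q)=\|\lambda_{k,i}-q\|^2-v_{k,i}.$$
By convexity, $h_{k,i}:=[D_i(v_i+\chi_i)]_k-\|(D_i\lambda_i)_k-q\|^2$ is nonnegative. Expanding the square in $\psi_{i+1}=D_i\lambda_i+\beta_ie_i$ gives
$$v_{i+1}=D_iv_i+m_i+f_i^+-f_i^-.$$
Here $m_{k,i}=2\beta_i((D_i\lambda_i)_k-q)^Te_{k,i}$ and, with $\chi^\pm$ the positive and negative parts of $\chi$,
$$f_i^+=D_i\chi_i^++(\beta_i^2\|e_{k,i}\|^2)_k,\qquad f_i^-=D_i\chi_i^-+h_i.$$

The $m_i$ are martingale differences with second moments $O(\beta_i^2)$, and $f_i^+$ is a.s. summable. Multiply the recursion by $\pi_{i+1}^T$ and sum. Since $v_i\ge0$, we get $\sum\pi_{i+1}^Tf_i^-<\infty$ a.s. Hence $f_i^-$ is summable, and Lemma 2 proves (i). As $\pi_{i+1}^Tf_i^-\ge\pi_i^T\chi_i^-$, we also get $\sum_i|\chi_{k,i}(q)|<\infty$ a.s.

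*Part (ii).* We have $\chi_{k,i}(q)-\chi_{k,i}(q')=2d_{k,i}^T(q'-q)$. Let $\Pi$ be the orthogonal projector onto the subspace parallel to $\operatorname{aff}\mathcal Q^\star$. Letting $q,q'$ range over a finite affine basis chosen from $\mathcal Q^\star$ shows that $\sum_i\|\Pi d_{k,i}\|<\infty$ a.s. Now apply Lemma 2 to
$$\Pi\psi_{i+1}=D_i\Pi\psi_i+D_i\Pi d_i+\beta_i\Pi e_i.$$
If there is an interior point, then $\Pi=I$ and $\psi^\star=\lim_i\lambda_{k,i}\in\mathcal X$.

For the remaining parts, let $p_n$ be the minimizer defining $\rho_n$. It is unique and $\mathcal F_n$-measurable, because $|\psi_n-p|^2$ is strongly convex in $p$. The next lemma shows that, whatever the local steps do, the noise can carry all agents along a short segment of $\mathcal Q^\star$.

**Lemma 3.** *Assume the hypotheses of part (iii). Let $L>0$, and let $K\ge1$ satisfy $Z_n\le Ks_n$ for all $n$. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $p'\in\mathcal Q^\star$ is $\mathcal F_n$-measurable with $\|p'-p_n\|\le Ls_n$, then*
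$$\mathbb P\big(\|\psi^\star-p'\|\le3Ks_n\mid\mathcal F_n\big)\ge c\quad\text{on }\{\rho_n\le Ks_n\}.$$

*Proof.* For $i\ge n$, put $b_i=\beta_i/s_n$, so that $\sum_{i\ge n}b_i^2=1$. Define a moving center and a radius by
$$q_i=p_n+\Big(\sum_{j=n}^{i-1}b_j^2\Big)(p'-p_n)\in\mathcal Q^\star,\qquad\eta_i=2K+\sum_{j=n}^{i-1}\frac{\zeta_j}{s_n}\in[2K,3K].$$
Set $x_i=(\psi_i-q_i)/s_n$, $y_i=(D_i\lambda_i-q_i)/s_n$ and $v=(p'-p_n)/s_n$. Then
$$x_{i+1}=y_i+b_ie_i-b_i^2v.$$
Consider the barrier $F_i(x)=[\eta_i^2-\|x\|_i^2]_+^3$, and let $H_i=F_i(x_i)$.

We first treat the local step and the averaging. With $a=\zeta_i/s_n$, inequality (7) gives $\|y_i\|_{i+1}\le\|x_i\|_i+a$. If $\|x_i\|_i\le\eta_i$, then
$$(\eta_i+a)^2-(\|x_i\|_i+a)^2\ge\eta_i^2-\|x_i\|_i^2.$$
Otherwise $H_i=0$. In both cases,
$$F_{i+1}(y_i)\ge H_i.\tag{8}$$

We next treat the noise. The functions $F_i$ are $C^2$. Their Hessians are bounded and Lipschitz, hence $\nu$-Hölder, uniformly in $i$ and $n$. Put $g=[\eta_{i+1}^2-\|y_i\|_{i+1}^2]_+$. Taylor's formula gives
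$$F_{i+1}(y_i+h)\ge g^3-6g^2\langle y_i,h\rangle_{i+1}+12g\langle y_i,h\rangle_{i+1}^2-3g^2\|h\|_{i+1}^2-C\|h\|^{2+\nu}.$$
If $g>0$, then $|\langle y_i,v\rangle_{i+1}|\le3KL$, and Assumption 2 gives
$$\mathbb E_i\langle y_i,e_i\rangle_{i+1}^2\ge\sigma_0^2\delta\|y_i\|_{i+1}^2\ge\sigma_0^2\delta(4K^2-g).$$
Take $h=b_ie_i-b_i^2v$ and use $\mathbb E_ie_i=0$. This yields
$$\mathbb E_iH_{i+1}\ge g^3+b_i^2(a_1g-a_2g^2)-Cb_i^{2+\nu},$$
where $a_1=48\sigma_0^2\delta K^2$ and $a_2=12\sigma_0^2\delta+3\sigma^2+18KL$. The bound is trivial if $g=0$.

With $\Lambda=a_2^2/(4a_1)$, we have $a_1g-a_2g^2\ge-\Lambda g^3$. By (6), $\Lambda b_i^2\le1/2$ for all $i\ge n$ once $n$ is large. Since $g^3\ge H_i$ by (8),
$$\mathbb E_iH_{i+1}\ge(1-\Lambda b_i^2)H_i-Cb_i^{2+\nu}.$$
Iterating gives $\mathbb E_nH_i\ge e^{-2\Lambda}H_n-Cb_n^\nu$ for all $i\ge n$.

On $\{\rho_n\le Ks_n\}$ we have $H_n\ge(3K^2)^3$, while always $H_i\le(9K^2)^3$. Also $b_n=\beta_n/s_n\to0$. For large $n$ it follows that $\mathbb P(H_i>0\mid\mathcal F_n)\ge c$ on this event, for all $i\ge n$. By the reverse Fatou lemma, $H_i>0$ infinitely often with conditional probability at least $c$.

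When $H_i>0$, some agent is within $3Ks_n$ of $q_i$, and so is its projection onto $\operatorname{aff}\mathcal Q^\star$. Since $q_i\to p'$, part (ii) completes the proof. ∎

*Part (iii).* Choose $u\in\mathcal Q^\star$ and $\varrho>0$ with $B(u,\varrho)\cap\operatorname{aff}\mathcal Q^\star\subset\mathcal Q^\star$. Fix an integer $K$ as in Lemma 3. For large $n$, we have $\theta:=4Ks_n/\varrho\le1$. Put $p'=(1-\theta)p_n+\theta u$. By convexity,
$$B(p',4Ks_n)\cap\operatorname{aff}\mathcal Q^\star\subset\mathcal Q^\star,\qquad\|p'-p_n\|\le(4K\operatorname{diam}\mathcal X/\varrho)\,s_n.$$
Lemma 3 therefore gives
$$\mathbb P(\psi^\star\in\operatorname{ri}\mathcal Q^\star\mid\mathcal F_n)\ge c\quad\text{on }\{\rho_n\le Ks_n\}.$$

By Lévy's zero-one law, the left side tends a.s. to the indicator of $\{\psi^\star\in\operatorname{ri}\mathcal Q^\star\}$. So this event holds a.s. when $\rho_n\le Ks_n$ infinitely often. Taking the union over $K$, it holds a.s. on $\{\liminf\rho_n/s_n<\infty\}$.

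By (i), (ii) and Pythagoras' theorem, $\operatorname{dist}(\psi_{k,i},\operatorname{aff}\mathcal Q^\star)$ converges. This distance is at most $\rho_i$, so on the same event its limit is zero. Hence $\psi_{k,i}\to\psi^\star$ there.

*Part (iv).* Fix $K$ as in Lemma 3 and two distinct points of $\mathcal Q^\star$. For large $n$, move from $p_n$ a distance $5Ks_n$ toward the farther of the two, and call the result $p'\in\mathcal Q^\star$. On $\{\rho_n\le Ks_n\}$, Lemma 3 shows that, with conditional probability at least $c$,
$$|\psi_n-\psi^\star|\ge5Ks_n-3Ks_n-Ks_n\ge s_n.$$
On the complement, $|\psi_n-\psi^\star|\ge\rho_n>s_n$ because $\psi^\star\in\mathcal Q^\star$. ∎

### B. Proof of Theorem 2

Fix $B(u,\varrho)\subset\mathcal Q^\star$ and put $r_n=\mathbb E\rho_n$. We use the following classical bound [17].

**Lemma 4.** *If finitely many closed convex sets $S_l\subset\mathcal X$ contain $B(u,\varrho)$, then for all $x$,*
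$$\operatorname{dist}\Big(x,\bigcap_lS_l\Big)\le\frac{\operatorname{diam}\mathcal X}{\varrho}\max_l\operatorname{dist}(x,S_l).$$

*Proof.* Let $a$ be the maximum, and write $x=x_l+aw_l$ with $x_l\in S_l$ and $\|w_l\|\le1$. The point $(\varrho x+au)/(\varrho+a)$ is a convex combination of $x_l$ and $u+\varrho w_l$, so it lies in every $S_l$. Its distance from $x$ is at most $a(\operatorname{diam}\mathcal X+a)/(\varrho+a)\le a\operatorname{diam}\mathcal X/\varrho$. ∎

*Step 1: stability.* For an $\mathcal F_n$-measurable $q\in\mathcal Q^\star$ and $i\ge n$, let $a_i=(\mathbb E_n\|\psi_i-q\|_i^2)^{1/2}$. By (7),
$$a_{i+1}^2\le\mathbb E_n\|\lambda_i-q\|_i^2+\sigma^2\beta_i^2\le(a_i+\zeta_i)^2+\sigma^2\beta_i^2.\tag{9}$$
Induction gives
$$a_i\le\Big(a_n^2+\sigma^2\sum_{j=n}^{i-1}\beta_j^2\Big)^{1/2}+\sum_{j=n}^{i-1}\zeta_j\le|\psi_n-q|+Cs_n.\tag{10}$$
Taking $q=p_n$ yields $\mathbb E|\psi_m-p_n|\le C(r_n+s_n)$ for $m\ge n$. With Theorem 1(ii) and Fatou's lemma, we obtain
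$$r_m\le C(r_n+s_n)\quad(m\ge n),\qquad\mathbb E|\psi_n-\psi^\star|\le C(r_n+s_n).\tag{11}$$

*Step 2: remaining length of the local steps.* We claim that
$$\sum_{i\ge n}\mathbb E|d_i|\le C(r_n+s_n).\tag{12}$$
Put $R=\rho_n+s_n$, $\theta=\min(1,R)$ and $q=(1-\theta)p_n+\theta u$. Then $B(q,\theta\varrho)\subset\mathcal Q^\star$, and (10) gives $a_i\le CR$.

Apply (2) at the point $q-\theta\varrho\,d_{k,i}/\|d_{k,i}\|$ and square. This gives the following inequality, which is trivial if $d_{k,i}=0$:
$$2\theta\varrho\|d_{k,i}\|\le\|\psi_{k,i}-q\|^2-\|\lambda_{k,i}-q\|^2+\zeta_i\big(2\|\psi_{k,i}-q\|+2\theta\varrho+\zeta_i\big).$$
Weight by $\pi_{k,i}$, sum over $k$, and use the first inequality of (9):
$$2\theta\varrho\delta\,\mathbb E_n|d_i|\le a_i^2-a_{i+1}^2+\sigma^2\beta_i^2+C\zeta_iR.$$
Summing over $i\ge n$ gives $\sum_{i\ge n}\mathbb E_n|d_i|\le CR^2/\theta\le C(R+R^2)$.

Finally, $\rho_n\le\operatorname{diam}\mathcal X+\beta_{n-1}\|e_{n-1}\|$ implies $\mathbb E\rho_n^2\le C(r_n+\beta_{n-1})$. Together with (6), this proves (12).

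*Step 3: disagreement.* Let $\Delta_i=|\psi_i-\pi_i^T\psi_i|$. Unrolling (1) gives
$$\psi_i-\pi_i^T\psi_i=\tilde G_{i,n}(\psi_n-p_n)+\sum_{j=n}^{i-1}\tilde G_{i,j}d_j+\sum_{j=n}^{i-1}\beta_j\tilde G_{i,j+1}e_j.$$
The last sum has orthogonal terms, so its expected norm is at most $Cs_n$. For $n\le j\le i<2n$, we have $t_i-t_j\ge(i-j)\beta_{2n}$. Summing the geometric series from Lemma 1 and using (12), we get
$$\frac1n\sum_{i=n}^{2n-1}\mathbb E\Delta_i\le C\frac{r_n+s_n}{n\beta_{2n}}+Cs_n.\tag{13}$$

*Step 4: recursion.* Lemma 4 at the point $\pi_i^T\psi_i$ gives
$$\rho_i\le C\Big(\Delta_i+\sum_k\operatorname{dist}(\psi_{k,i},\mathcal Q_k)\Big).$$
By (11), $r_{2n}\le C(r_i+s_n)$ for $n\le i<2n$. Average over these $i$, and use (3), (12), (13) and the concavity of $x^{1/\gamma}$:
$$r_{2n}\le C\Big[s_n+\frac{r_n+s_n}{n\beta_{2n}}+\Big(\frac{r_n+s_n}n\Big)^{1/\gamma}\Big].$$

For every $\eta>0$ and large $n$, we have $(x/n)^{1/\gamma}\le\eta x+C_\eta\omega_n$ for all $x\ge0$. This is Young's inequality if $\gamma>1$, and it is immediate if $\gamma=1$. Also $n\beta_{2n}\to\infty$.

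Let $\varphi_n=s_n+\omega_n$. It is nonincreasing, and $\varphi_{2n}\ge c\varphi_n$ by (6). Choosing $\eta$ small, we obtain for large $n$
$$\frac{r_{2n}}{\varphi_{2n}}\le\frac12\,\frac{r_n}{\varphi_n}+C.$$
Thus $r_n=O(\varphi_n)$ along the powers of two, and by (11) along all integers. Now (11) gives the rate in (i). Since $r_n\to0$ and $\mathcal Q^\star$ is closed, $\psi^\star\in\mathcal Q^\star$ a.s.

For (ii), apply Fatou's lemma along a subsequence on which $\omega_n/s_n$ is bounded. It gives $\liminf\rho_n/s_n<\infty$ a.s. By Theorem 1(iii), all agents converge to an interior point of $\mathcal Q^\star$, so they eventually stay in $\mathcal Q^\star$. Part (iii) follows from (i) and Theorem 1(iv). The last assertion follows from $s_n\asymp n^{1/2-\alpha}$. ∎

### C. Proof of Proposition 1

In both cases $\mathcal Q^\star$ contains a ball $B(u,\varrho)$. In case (a) we center it at the given point $u$. Drop the indices, and put $\Phi=\Phi(\psi)$ and $y=\psi-\Phi$. The subgradient inequality and $\mu\le2$ give $\|y-q\|\le\|\psi-q\|$ whenever $\Theta(q)=0$. This proves (2).

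If $\Phi\ne0$, take $q=u+\varrho\Phi/\|\Phi\|$. Using $\|y-u\|\ge\|\lambda-u\|-\zeta\ge\|\psi-u\|-\|d\|-\zeta$, we get
$$2\varrho\|\Phi\|\le\|\psi-u\|^2-\|y-u\|^2\le2\|\psi-u\|(\|d\|+\zeta).\tag{14}$$

Let $x=\mathsf P_{\mathcal X}\psi$, so that $\|x-\psi\|\le\|d\|$. In case (a), let $S=\{x'\in\mathcal X:f(x')\le0\}$ for the current function $f$. In case (b), let $S=\mathcal Q_{k,i}$. We claim that
$$\operatorname{dist}(x,S)\le C(\|d\|+\zeta).\tag{15}$$

If $\|d\|\ge1$, this holds because the left side is at most $\operatorname{diam}\mathcal X$. Otherwise $\psi$ lies within distance one of $\mathcal X$, where the costs have uniformly bounded subgradients. Then (14) gives
$$\Theta(x)\le\Theta(\psi)+C\|d\|\le C(\|\Phi\|+\|d\|)\le C(\|d\|+\zeta).$$
In case (b), this is (15). In case (a), (15) follows because, by convexity,
$$x+\frac{\Theta(x)}{\Theta(x)+|f(u)|}(u-x)\in S.$$

In case (a), each constraint of agent $k$ is used at some time $j\in[i,i+W)$. Apply (15) at that time, and transfer it to time $i$ by means of
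$$\|\psi_{k,j+1}-\psi_{k,j}\|\le\|d_{k,j}\|+\beta_j(\operatorname{diam}\mathcal X+\|e_j\|).$$
Lemma 4 and $\beta_j\le s_i$ then give (3) with $\gamma=1$.

In case (b), independence, Jensen's inequality and (15) give $\mathbb E\operatorname{dist}(x,\mathcal Q_k)\le C(\mathbb E\|d\|+\zeta)^{1/\gamma}$. Since $\mathbb E\|d\|$ is bounded in $i$, also $\mathbb E\|x-\psi\|\le C(\mathbb E\|d\|)^{1/\gamma}$. This proves (3). ∎

### D. Proof of Proposition 2

Condition on $\mathcal F_i$, the fading, the transmitted symbols and the received pilots. The $MN$ variables in (5) then depend on disjoint sets of noise samples, so they are independent. For $w\sim\mathcal{CN}(0,N_0)$ and $a\in\mathbb C$,
$$\operatorname{Var}|a+w|^2=N_0^2+2N_0|a|^2\ge N_0^2.$$
The conditional covariance of $e_i$ is therefore at least $(g^2N_0^2/B)I$. Averaging over the conditioning gives the same bound for $\mathbb E_i[e_ie_i^T]$. All received symbols have bounded conditional sixth moments, so $\mathbb E_i\|e_i\|^3\le C$. ∎

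### E. Proof of Theorem 3

Let $\mathcal X=[-1,1]$, and let the $e_{k,i}$ be i.i.d. uniform on $\{-1,0,1\}$. This noise satisfies Assumptions 1(iii) and 2. We use Hoeffding's inequality in the following form: a linear combination of these variables whose squared coefficients sum to $V$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2V)}$.

*Case 1: $\alpha<1$.* Put $\theta=\gamma-1$. Since (4) fails, we can choose $b$ with $1/\theta<b<\alpha-1/2$. Take $A_i=\frac12\mathbf 1\mathbf 1^T$, so that $\pi_i=\pi=(\frac12,\frac12)$, and start at $\psi_0=(\frac12,\frac12)$.

Agent $k$ projects onto $\mathcal Q_{k,i}=[-1,\vartheta_{k,i}]$. The $\vartheta_{k,i}$ are i.i.d., independent of the noise, with $\mathbb P(\vartheta_{k,i}\le x)=x^\theta$ on $[0,1]$. Then $\mathbb E\operatorname{dist}(x,\mathcal Q_{k,i})=[x]_+^\gamma/\gamma$ on $\mathcal X$. Proposition 1(b) with $\mathcal Q_k=[-1,0]$ gives (i).

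For $n\ge m\ge i_0$, define
$$w_n=\sum_{j=m}^{n-1}\beta_j\tilde G_{n,j+1}e_j-\sum_{j\ge n}\beta_j\mathbf 1\pi^Te_j.$$
Then $w_{n+1}=D_nw_n+\beta_ne_n$. The squared coefficients with $j\ge n/2$ sum to $O(s_n^2)$. By Lemma 1, the others sum to $O(e^{-cn^{1-\alpha}})$. Hence, uniformly in $m$,
$$\mathbb P(|w_n|>n^{-b}/4)\le4e^{-cn^{2\alpha-1-2b}},\qquad\mathbb P(\vartheta_{k,n}<n^{-b})=n^{-b\theta}.$$
Both bounds are summable. Fix $m$ so large that $m^{-b}\le1/2$ and the event
$$E_1=\{|w_n|\le n^{-b}/4\text{ and }\vartheta_{k,n}\ge n^{-b}\text{ for all }k\text{ and }n\ge m\}$$
has probability at least $3/4$. The event
$$E_0=\{e_j=0\text{ and }\vartheta_{k,j}\ge1/2\text{ for all }k\text{ and }j<m\}$$
has positive probability and is independent of the noise and data from time $m$ on. On $E_0$, the state stays at $(\frac12,\frac12)$ through time $m$.

Let $\ell_n$ be the minimum of $1/2$ and all $\vartheta_{k,j}$ with $m\le j<n$. On $E_0\cap E_1$ we have $\ell_n\ge n^{-b}$, and we claim that $\psi_{k,n}-w_{k,n}\ge\frac34\ell_n$ for $n\ge m$. This holds at $n=m$. If it holds at $n$, then $\lambda_{k,n}\ge\min(\psi_{k,n},\vartheta_{k,n})$ gives $\lambda_{k,n}-w_{k,n}\ge\frac34\ell_{n+1}$. The identity $\psi_{n+1}-w_{n+1}=D_n(\lambda_n-w_n)$ completes the induction.

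Thus $\psi_{k,n}\ge\ell_n/2>0$ on $E_0\cap E_1$, which proves (ii). For large $n$, a union bound gives $\mathbb P(\ell_n<(8n)^{-1/\theta})\le1/4$. By Theorem 2(i), $\psi^\star\le0$ a.s. Therefore
$$\mathbb E|\psi_n-\psi^\star|\ge\tfrac14\,\mathbb P(E_0)\,(8n)^{-1/\theta},$$
which is (iii).

*Case 2: $\alpha=1$.* Take $A_i=\frac16\begin{pmatrix}5&1\\1&5\end{pmatrix}$ and $\psi_0=(0,1)$. Agent 1 projects onto $\mathcal Q_1=[-1,0]$, and agent 2 onto $\mathcal Q_2=\mathcal X$. Then $\operatorname{dist}(\psi_{k,i},\mathcal Q_k)=\|d_{k,i}\|$ is bounded, so (3) holds for every $\gamma\ge1$. This gives (i).

Put $R_n=\sum_{j\ge n}\beta_je_j$, $h_0=1/4$ and $h_{n+1}=(1-\beta_n/3)h_n$. Then $h_n\asymp n^{-1/3}$, and $\mathbb P(|R_n|>h_n)\le4e^{-cn^{1/3}}$. For large $m$, the event that $|R_n|\le h_n$ for all $n\ge m$ thus has positive probability. Intersect it with the independent event that $e_j=0$ for all $j<m$. The intersection has positive probability, and on it $|R_n|\le h_n$ for all $n\ge0$.

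On this event, we claim that $y_n=\psi_n+R_n$ satisfies
$$y_{1,n}\ge-h_n,\qquad y_{2,n}\ge3h_n.$$
This holds at $n=0$. Suppose it holds at $n$. Since $\lambda_{1,n}\ge\min(\psi_{1,n},0)$, $\lambda_{2,n}\ge\min(\psi_{2,n},1)$ and $h_n\le1/4$, the vector $\lambda_n+R_n$ obeys the same bounds. Moreover,
$$y_{n+1}=D_n(\lambda_n+R_n)+(I-D_n)R_n,\qquad|(I-D_n)R_n|\le\beta_nh_n/3.$$
Consequently,
$$y_{1,n+1}\ge\Big[-\Big(1-\frac{\beta_n}6\Big)+\frac{\beta_n}2-\frac{\beta_n}3\Big]h_n=-h_{n+1},$$
$$y_{2,n+1}\ge\Big[3\Big(1-\frac{\beta_n}6\Big)-\frac{\beta_n}6-\frac{\beta_n}3\Big]h_n=3h_{n+1}.$$
Hence $\psi_{2,n}\ge2h_n>0$ for all $n$, which proves (ii). ∎
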